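# The Minimal Mediary Entropy per Unit Is Uncomputable in a Fixed Directed Acyclic Graph with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal mediary entropy (MME) measures the strength of an edge in a causal directed acyclic graph (DAG) by the entropy of the cheapest variable that could carry its effect. Entropic inequality constraints bound it from below. The best bound that any additive method could give is the MME per unit in a large population of independent units. We prove that this quantity is uncomputable. For one DAG with seven observed variables, no algorithm can take a rational probability table and tell whether the MME of $n$ units tends to $0$ or is at least $n$ bits for every $n$. Consequently, every effectively enumerable family of entropic bounds gives no positive bound for some distribution in which the edge is indispensable. By contrast, when the head of the edge has no hidden parent and positivity holds, the MME per unit is the value of a convex program.

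## 1 Introduction

When a causal model has hidden variables, the observed distribution rarely determines the strength of an edge, but it can force the edge to be strong. Finkelstein, Zjawin, Wolfe, Shpitser and Spekkens [1] made this precise by routing the edge through a new variable $W$ and asking how small the entropy of $W$ can be. They called the answer the minimal mediary entropy and bounded it from below using $e$-separation.

It is natural to hope that this approach can be completed. One might add inequalities obtained by linear quantifier elimination, then non-Shannon inequalities, then optimizations over auxiliary variables. Entropies add over independent units, so such bounds really concern the MME per unit of a large population. We call this the *MME rate*. Many rates of this kind in information theory have explicit formulas.

We show that the approach cannot be completed, because the MME rate cannot be computed, even approximately. The graph is fixed and small, every variable is classical, and the only input is a finite probability table. The MME of any fixed number of units is computable, so the difficulty lies entirely in the limit.

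The proof has two parts. First, we show that entropy constraints on a long random string can force its coordinates to carry a permutation action. This connects the problem to the uncomputability theorem of Bowen, Chapman, Lubotzky and Vidick [2, 3], which we use as a black box. Second, we show how to impose any number of such constraints with only two confounded treatment–outcome pairs. The second part allows the graph to stay fixed.

Section 2 collects background. Section 3 states the main theorem and describes the two reductions, and Section 4 gives consequences. Sections 5 and 6 discuss earlier work and open questions. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Causal Inference Background

In a structural equation model on a DAG $\mathcal G$, each variable $V$ is a function of its parents and an independent noise variable $\epsilon_V$. Observed variables take finitely many values, while hidden variables are unrestricted. The *model* of $\mathcal G$ is the set of observed distributions that arise in this way.

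**Definition 1** (MME [1]). Let $P$ be in the model of $\mathcal G$, and let $X\to Y$ be an edge between observed variables. Form $\mathcal G'$ by replacing this edge with $X\to W\to Y$ and $W\leftarrow U'\to Y$, where $W$ and $U'$ are hidden. Then $\mathsf{MME}(P)$ is the infimum of $H(W)$ over structural equation models on $\mathcal G'$ that reproduce $P$ and in which $W$ takes finitely many values.

We write $P^{\otimes n}$ for the distribution of $n$ independent units, so that each observed node holds an $n$-tuple. A model for $P^{\otimes n}$ may process the units jointly.

### 2.2 Entropies

Logarithms are to base $2$, and $h_2$ is the binary entropy function. We identify bit strings with subsets, and write $\oplus$ and $\cdot$ for coordinatewise addition and multiplication modulo $2$. We use three standard facts.

* **(F1)** A random string in $\{0,1\}^N$ with expected weight $\delta N$ has entropy at most $Nh_2(\delta)$.
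* **(F2)** A random string $S\in\{0,1\}^N$ can be coupled to a uniform string $R$ so that $\mathbb E|S\oplus R|\le N\sqrt{1-H(S)/N}$ (Marton [4]).
* **(F3)** For finite random variables $X,T$, there is a variable $U'$ independent of $X$ such that $T$ is a function of $(X,U')$ and $H(T\mid U')\le I(X:T)+\log(I(X:T)+1)+4$ (Li and El Gamal [5]).

### 2.3 Subgroup Tests

A *subgroup test* consists of a finite set $\Gamma$ of generators, a finite set $\mathcal K$ of reduced words in the free group on $\Gamma$, and a family $\mathcal C$ of subsets of $\mathcal K$. A *finite action* assigns a permutation $\sigma_g$ of $[N]$ to each generator and extends to words by $\sigma_{ww'}=\sigma_w\circ\sigma_{w'}$. A point $i$ *passes* if
$$\{w\in\mathcal K:\sigma_w(i)=i\}\in\mathcal C.$$

**Theorem 2** (Bowen, Chapman, Lubotzky and Vidick [2, 3]). From a Turing machine one can compute a subgroup test and a rational $\lambda\in(0,1]$ with the following properties. If the machine halts, every point passes in some finite action. If it does not halt, at least a fraction $\lambda$ of the points fail in every finite action.

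The tests in [2] draw one of finitely many challenges at random. The form above follows by requiring a point to pass every challenge of positive probability.

## 3 The MME Rate

Running two models side by side shows that $\mathsf{MME}(P^{\otimes n})$ is subadditive in $n$, so the following limit exists.

**Definition 3** (MME rate).
$$\overline{\mathsf{MME}}(P)=\lim_{n\to\infty}\tfrac1n\mathsf{MME}(P^{\otimes n})=\inf_n\tfrac1n\mathsf{MME}(P^{\otimes n}).$$

Call a functional $\Phi$ an *additive bound* if $\Phi(P)\le\mathsf{MME}(P)$ and $\Phi(P^{\otimes n})=n\Phi(P)$ throughout the model. Any valid lower bound that is a linear combination of entropies is additive. Every additive bound is at most $\overline{\mathsf{MME}}$, which is itself an additive bound. The rate is therefore the best one.

### 3.1 Computable Cases

The following observations follow quickly from known results. They show where the difficulty does not arise.

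**Proposition 4.** (Proof in Appendix A.)

(i) Given a DAG, an edge, and a rational $P$ in its model, $\mathsf{MME}(P)$ can be computed to any accuracy.

(ii) Suppose $Y$ has no hidden parent, its parents other than $X$ are $\boldsymbol C$, and $P(x,\boldsymbol c)>0$ for all $x,\boldsymbol c$. Then $\overline{\mathsf{MME}}(P)=\min I(X:T)$, where $T$ ranges over random functions satisfying
$$\Pr(T(\boldsymbol c)=y\mid X=x)=P(y\mid x,\boldsymbol c)\quad\text{for all }x,\boldsymbol c,y.$$

The minimization in (ii) is a convex program. When $X$ is the only parent of $Y$, its value is $I(X:Y)$, so the bound of [1] gives the exact rate.

### 3.2 Uncomputability

Let $\mathcal G_\star$ have an instrument $X$, treatments $D_0,D_1,D_2$, outcomes $Y_0,Y_1,Y_2$, and hidden variables $U_0,U_1,U_2$. Its edges are
$$X\to D_i\to Y_i,\qquad D_i\leftarrow U_i\to Y_i\qquad(i=0,1,2),$$
$$Y_0\to Y_i,\qquad U_0\to Y_i\qquad(i=1,2),$$
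together with $X\to Y_0$. For this graph, the MME always refers to the last edge, a direct effect of the instrument on an outcome.

**Theorem 5.** From a Turing machine one can compute a finite list of rational distributions in the model of $\mathcal G_\star$ such that:

(a) if the machine halts, then $\mathsf{MME}(P^{\otimes n})\to0$ for some $P$ on the list;

(b) if the machine does not halt, then $\mathsf{MME}(P^{\otimes n})\ge n$ for every $P$ on the list and every $n$.

In case (a), the total entropy carried by the edge vanishes. In case (b), the edge must carry at least one bit for every unit. We prove the theorem through an intermediate problem.

### 3.3 From Subgroup Tests to Entropy Constraints

**Definition 6** (Task system). A *task system* is a finite alphabet $\mathcal A$ with pairs of maps $(\psi_j,\phi_j)$ on $\mathcal A$, for $j=1,\dots,k$. We require that $\psi_1$ take values in $\{0,1\}^2$ and that $\phi_1$ be the identity. The maps act on strings letter by letter.

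A set $\Omega\subseteq\mathcal A^N$ is a *code* if $\psi_j(\xi)=\psi_j(\xi')$ implies $\phi_j(\xi)=\phi_j(\xi')$ for all $j$ and all $\xi,\xi'\in\Omega$. The first task gives $|\Omega|\le4^N$, and the code is *perfect* if equality holds. The *defect* of a random string $\Xi\in\mathcal A^N$ is
$$\eta=\Big(2-\tfrac1NH(\psi_1(\Xi))\Big)+\sum_{j=1}^k\tfrac1NH\big(\phi_j(\Xi)\mid\psi_j(\Xi)\big).$$

Every term in the defect is nonnegative. We write a task as $\psi_j\Rightarrow\phi_j$.

**Proposition 7.** (Proof in Appendix A.) From a subgroup test one can compute a task system and an integer $C\ge1$ such that:

(i) if every point passes in some finite action, the system has a perfect code;

(ii) if some random string has defect $\eta$, there is a finite action in which at most a fraction $C\eta^{1/5}$ of the points fail.

The idea is to require that a random half of the bits of one string be recoverable from a corresponding half of another. This is easy when one string is a permutation of the other. We show that the correspondence must be close to a permutation even if all the requirements hold only up to $\eta N$ bits.

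### 3.4 From Entropy Constraints to a Fixed Graph

**Proposition 8.** (Proof in Appendix A.) From a task system and a rational $\eta_0\in(0,1]$ one can compute a finite list of rational distributions in the model of $\mathcal G_\star$ such that:

(i) if the system has a perfect code, then $\mathsf{MME}(P^{\otimes n})\to0$ for some $P$ on the list;

(ii) if every random string of every length has defect at least $\eta_0$, then $\mathsf{MME}(P^{\otimes n})\ge n$ for every $P$ on the list and every $n$.

The intuition is as follows. The pair $(W,D_0)$ partitions the values of $X$ into cells. Within each cell, Pearl's instrumental inequality [6] limits the number of values that $Y_1$ can take for a given value of $D_1$. We let $D_1$ select a task independently at each coordinate. The event that it selects the same task everywhere has positive probability, so each cell must respect each task.

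The obstacle is that $D_1$ also selects mixtures of tasks, which a code need not respect. We therefore add padding strings to $X$. Each task requests one padding string and reveals letters of all the larger ones. In a mixture, the revealed padding saves more than the mixing costs. The pair $(D_2,Y_2)$ bounds the entropy of the padding, which prevents it from being used to evade the tasks.

**Proof of Theorem 5.** Apply Theorem 2, then Proposition 7, then Proposition 8 with $\eta_0=(\lambda/C)^5$. If the machine halts, there is a perfect code. Otherwise every defect $\eta$ satisfies $C\eta^{1/5}\ge\lambda$. ∎

## 4 Applications

### 4.1 Quantifying Causal Influence

**Corollary 5.1.** For no constant $c\ge1$ is there an algorithm that, given a rational $P$ in the model of $\mathcal G_\star$, returns a rational $r$ with
$$\overline{\mathsf{MME}}(P)/c-c\le r\le c\,\overline{\mathsf{MME}}(P)+c.$$

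*Proof.* We may take $c$ to be an integer. Run the algorithm on $P^{\otimes m}$, with $m>2c^2$, for each $P$ on the list of Theorem 5. Some answer is at most $c$ exactly when the machine halts. ∎

In particular, the rate has no single-letter formula that can be evaluated numerically.

### 4.2 Incompleteness of Entropic Bounds

**Corollary 5.2.** Let $\Phi_1,\Phi_2,\dots$ be additive bounds for $\mathcal G_\star$, and suppose that $\Phi_m(P)$ can be computed to any accuracy from $m$ and a rational $P$. Then some rational $P$ in the model has $\overline{\mathsf{MME}}(P)\ge1$ but $\Phi_m(P)\le0$ for all $m$.

*Proof.* Otherwise, a machine would fail to halt exactly when every $P$ on its list had $\Phi_m(P)>0$ for some $m$. Non-halting would then be recursively enumerable. ∎

This applies to the bounds of [1] and to those derived from Shannon inequalities [7]. It continues to apply after adding any effectively enumerable collection of valid non-Shannon inequalities.

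### 4.3 Pooling Units

**Corollary 5.3.** Among rational distributions in the model of $\mathcal G_\star$ with $\mathsf{MME}(P^{\otimes n})\to0$, the least $n$ with $\mathsf{MME}(P^{\otimes n})<n/2$ is not bounded by any computable function of $P$.

*Proof.* Given such a function, Proposition 4(i) would let us distinguish the two cases of Theorem 5 by examining finitely many $n$. ∎

## 5 Related Work

The MME and its $e$-separation bound are due to [1]. Janzing et al. [8] study another information-theoretic measure of edge strength. Proposition 4(i) rests on Rosset, Gisin and Wolfe [9]. Proposition 4(ii) adapts channel simulation [5] and the response-function description of communication cost given by Montina, Pfaffhauser and Wolf [10].

The closest undecidability results concern conditional independence and network coding (Li [11]), and entropic representability (Kühne and Yashfe [12], Yashfe [13]). The idea of encoding algebra by functional dependencies appears in that work. Those results concern exact decision problems in which the number of variables grows with the input. Here the graph is fixed, and even approximation is impossible.

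Uncomputable quantities are also known for channels with memory [14] and for Bell experiments with a quantum common cause [15]. Our distributions are independent across units, and our hidden variables are classical. A comparable limit is the Shannon capacity of a graph, for which no approximation algorithm is known to us; see [16].

Evans [17] used a hidden variable as a one-time pad to pass information through an observed node. Rounding approximate Boolean homomorphisms one coordinate at a time appears in Farah [18], and we carry out that step with the robust Arrow theorem [19, 20]. Random binning and covering type classes by permutations are standard [21].

## 6 Conclusion

The best additive bound on the strength of an edge is a convex program for unconfounded outcomes under positivity, but it is uncomputable in a fixed DAG with hidden variables. Any general effective method of entropic bounds must therefore miss some strong edges entirely.

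Two questions remain open. Our construction uses two outcome constraints, and it does not settle the instrumental graph with a direct effect, which has only one. It also depends on exact reproduction of $P^{\otimes n}$, as Definition 1 requires, including events of very small probability. We do not know whether the theorem survives when a vanishing total variation error is allowed.

## A Proofs

### Proof of Proposition 4

(i) Absorb $\epsilon_W$ into $U'$. For each value of $U'$, relabel $W$ in decreasing order of conditional probability, and let $Y$ undo the relabeling. The new law of $W$ majorizes the old one, so its entropy is no larger. We may thus assume that $W$ takes no more values than $X$.

Now treat $W$ as observed. By [9], the hidden variables can be given computably bounded cardinalities. The feasible laws of $W$ therefore form a compact semialgebraic set with a computable description. Quantifier elimination determines which cells of a fine grid meet this set, and uniform continuity of entropy gives the required approximation.

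(ii) In any model for $P^{\otimes n}$, the triple $(U',\epsilon_W,\epsilon_Y)$ is independent of $(X,\boldsymbol C)$. Let $T_i(\boldsymbol c)$ be the $i$th output of the structural function of $Y$ when its $\boldsymbol C$-input is $(\boldsymbol c,\dots,\boldsymbol c)$. By positivity, each pair $(X_i,T_i)$ is feasible. Since the $X_i$ are independent,
$$H(W)\ge I(X:W\mid U',\epsilon_Y)\ge I(X:T_1,\dots,T_n)\ge\sum_iI(X_i:T_i).$$

Conversely, apply (F3) to $n$ independent copies of an optimal pair $(X,T)$. Let $W$ be the rank of $T^n$ in decreasing order of conditional probability given $U'$. Then $\mathbb E\log W\le H(T^n\mid U')$ and $W\le2^{O(n)}$. Comparison with the distribution proportional to $1/w$ gives $H(W)\le\mathbb E\log W+O(\log n)$. The node $Y$ recovers $T^n$ and evaluates it at $\boldsymbol C$, while all other mechanisms act on each unit as before. ∎

### Proof of Proposition 7

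We use the robust Arrow theorem [19, 20]. Let $(R_1,R_2,R_3)$ have independent coordinates, each uniform on the six nonconstant triples of bits. If $f:\{0,1\}^N\to\{0,1\}$ satisfies $f(R_1)=f(R_2)=f(R_3)$ with probability $\varepsilon$, then $f$ agrees with some coordinate or its negation on all but a fraction $O(\varepsilon)$ of inputs. The implied constant is absolute.

**The system.** Let $\mathcal P$ consist of the empty word $e$ and all prefixes of words in $\mathcal K$. Choose $r$ with $2^r>2|\mathcal K|$. A letter consists of bits $a$, $(b_g)_{g\in\Gamma}$ and $(s_w)_{w\in\mathcal P}$, and colors $c_w\in\{0,1\}^r$ for $w\in\mathcal P$. We admit only letters for which
$$F:=\{w\in\mathcal K:c_w=c_e\}\in\mathcal C,\qquad s_w=s_e\ \text{ for all }w\in F.\tag{1}$$

Put $s_w^0=s_w$, and $s_w^l=s_w\oplus c_w^l$ for $1\le l\le r$, where $c_w^l$ is bit $l$ of $c_w$. A *$g$-link* is a pair $(s_w^l,s_{wg}^l)$ with $w,wg\in\mathcal P$ and $0\le l\le r$, where $wg$ is the product in the free group. The tasks are:

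* $(a,s_e)\Rightarrow$ the whole letter;
* a constant $\Rightarrow(c_w)_w$, and $a\Rightarrow(b_g)_g$;
* $s_e\Rightarrow s_w$ and $s_w\Rightarrow s_e$, for each $w\in\mathcal P$;
* $(t,\ b_g\cdot t)\Rightarrow a\cdot s$, for each $g$ and each $g$-link $(s,t)$.

**Part (i).** Take an action on $[N]$ in which every point passes. Join $i$ to $\sigma_w(i)$ whenever $w\in\mathcal K$ and $\sigma_w(i)\ne i$. This graph has degree at most $2|\mathcal K|$, so it has a proper coloring $c:[N]\to\{0,1\}^r$. For arbitrary $A,S\in\{0,1\}^N$, form the string with components
$$A,\qquad B_g=A\circ\sigma_g,\qquad S_w=S\circ\sigma_w,\qquad C_w=c\circ\sigma_w.$$
At coordinate $i$, the set $F$ consists exactly of the words of $\mathcal K$ that fix $i$, so (1) holds. The last family of tasks holds because $B_g\cdot S^l_{wg}=(A\cdot S^l_w)\circ\sigma_g$, and the others are immediate. These $4^N$ strings form a perfect code.

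**Part (ii).** Let $\Xi$ have defect $\eta$, where we may assume $\eta\le1$. Capital letters denote its component strings. All implied constants are computable from the test. Write $S\approx_\alpha T$ for $\mathbb E|S\oplus T|=O(\eta^\alpha)N$.

*Step 1: coupling to uniform sets.* Let $\Delta=(A,(B_g)_g,(C_w)_w)$. The tasks give $H(A,S_e)\ge(2-\eta)N$ and $H(\Delta)\le(1+O(\eta))N$. It follows that $H(A)\ge(1-\eta)N$ and
$$H(S_w^l\mid\Delta)\ge(1-O(\eta))N\quad\text{for all }w,l.\tag{2}$$
For each link $(S,T)$, the tasks also give $H(T\mid S)=O(\eta)N$.

Apply (F2) to $S$ conditionally on each value of $\Delta$, and use Jensen's inequality. This gives a uniform set $R$, independent of $\Delta$, with $R\approx_{1/2}S$. By (F1), and by (F2) applied to $T$,
$$H(S,T\mid R)=O(\eta^{1/3})N,\qquad\mathbb E|T|\le\big(\tfrac12+O(\eta^{1/2})\big)N.\tag{3}$$
Fix this law of $(\Delta,R,S,T)$ for each link. Call a pair $(S',T')$ a *$g$-response* to a random set $R'$ if $(\Delta,R',S',T')$ has the law fixed for some $g$-link.

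*Step 2: responses preserve covers.* Let $R_1,R_2,R_3$ be uniform sets with union $[N]$, such that the triple is independent of $\Delta$. Let $(S^{(i)},T^{(i)})$ be any $g$-responses to them, and let $\Sigma$ collect all nine sets. By (3),
$$H(A\mid\Sigma)\ge H(A)-\sum_iH(S^{(i)},T^{(i)}\mid R_i)\ge(1-O(\eta^{1/3}))N.$$

Given $\Sigma$, we can describe $A$ in three stages. First reveal $B_g$ on $\bigcup_iT^{(i)}$. Next reveal each $A\cdot S^{(i)}$, which costs at most $\eta N$ bits by the last family of tasks. Finally reveal $A$ outside $\bigcup_iS^{(i)}$, a set of expected size $O(\eta^{1/2})N$. Hence
$$\mathbb E\,|T^{(1)}\cup T^{(2)}\cup T^{(3)}|\ge(1-O(\eta^{1/3}))N.\tag{4}$$

In particular, take the cover $(R,R^c,R^c)$ with the last two responses equal. Together with the size bound in (3), this shows that
$$T\approx_{1/3}(T')^c\tag{5}$$
whenever $(S,T)$ and $(S',T')$ are $g$-responses to $R$ and $R^c$.

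*Step 3: extracting permutations.* For a generator without links, let $\sigma_g$ be the identity. For every other generator, fix one $g$-link. Using randomness $\omega$ independent of everything so far, sample a table that assigns to each possible value of $R$ a draw from the law of $(S,T)$ given $\Delta$ and that value. Let $f_g(R)$ be the second component of the entry. The table supplies a $g$-response to any uniform set independent of $(\Delta,\omega)$.

Take an independent triple $(R_1,R_2,R_3)$ as in the robust Arrow theorem. Both the triple and its complements cover $[N]$. By (4) and (5), the expected fraction of coordinates at which the three strings $f_g(R_i)$ all agree is $O(\eta^{1/3})$.

Apply the theorem to every output coordinate, for every value of $(\Delta,\omega)$. We obtain a map $\pi_g:[N]\to[N]$ and a string $z_g$, both determined by $(\Delta,\omega)$, with
$$f_g(R)\approx_{1/3}(R\circ\pi_g)\oplus z_g.$$

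Now let $(S,T)$ be any $g$-link of the original string $\Xi$, with its coupled set $R$. Two applications of (5) give
$$T\approx_{1/3}f_g(R^c)^c\approx_{1/3}f_g(R)\approx_{1/3}(R\circ\pi_g)\oplus z_g.$$
Since $\omega$ is independent of $\Xi$, (2) and (F1) imply
$$(1-O(\eta))N\le H(T\mid\Delta,\omega)\le\mathbb E|\operatorname{im}\pi_g|+O(\eta^{1/4})N.$$
Changing $\pi_g$ at $N-|\operatorname{im}\pi_g|$ points makes it a permutation $\sigma_g$. Permutations preserve Hamming distance, so
$$T\approx_{1/4}(S\circ\sigma_g)\oplus z_g\quad\text{for every $g$-link }(S,T).$$

Compose these relations along the prefixes of a word $w\in\mathcal P$, reversing a relation at each inverse generator. This gives
$$S_w^l\approx_{1/4}(S_e^l\circ\sigma_w)\oplus z_w,\tag{6}$$
where $z_w$ is determined by $(\Delta,\omega)$ and does not depend on $l$. Adding the relations for $l$ and $0$ gives $C_w^l\approx_{1/4}C_e^l\circ\sigma_w$.

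*Step 4: fixed points.* Let $F(i)$ be the set in (1) at coordinate $i$, and fix $w\in\mathcal K$. If $\sigma_w(i)=i$ but $w\notin F(i)$, then $C_w(i)\ne C_e(\sigma_w(i))$. The expected fraction of such points is $O(\eta^{1/4})$.

Let $J$ be the set of points with $\sigma_w(i)\ne i$ but $w\in F(i)$. It is determined by $(\Delta,\omega)$. Put $E=S_w\oplus(S_e\circ\sigma_w)\oplus z_w$. By (1),
$$S_e(i)\oplus S_e(\sigma_w(i))=E(i)\oplus z_w(i)\qquad(i\in J).$$
These equations correspond to the edges of disjoint paths and of cycles of length at least two, so they have rank at least $|J|/2$. Thus
$$(1-O(\eta))N\le H(S_e\mid\Delta,\omega)\le H(E)+N-\tfrac12\mathbb E|J|.$$
By (6) and (F1), $H(E)=O(\eta^{1/5})N$. Hence $\mathbb E|J|=O(\eta^{1/5})N$.

Summing over $w\in\mathcal K$, the words fixing $i$ form exactly the set $F(i)\in\mathcal C$, apart from an expected fraction $O(\eta^{1/5})$ of the points. Some value of $(\Delta,\omega)$ therefore gives the required action. ∎

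### Proof of Proposition 8

**The distributions.** If $\mathcal A$ is empty, output the empty list. Otherwise set
$$\mu=\lceil\log|\mathcal A|\rceil+2,\qquad M_j=j\mu,\qquad M=\sum_{j=1}^{k+1}M_j,\qquad\gamma=\frac{\eta_0}{2k+4}.$$
Choose a rational $\theta\in(0,1)$ such that $\tau=\log(1/\theta)$ satisfies $(k+1)\tau\le\gamma$. Choose a rational $\varepsilon\in(0,1/6)$ with $2h_2(3\varepsilon)+8\varepsilon\mu<\gamma/3$. Take a finite $\varepsilon$-net, in total variation, of the distributions on $\mathcal A$, consisting of positive rational distributions. The list has one entry for each $p$ in this net.

A letter of $X$ is $(\Xi,V_1,\dots,V_{k+1})$, with independent components. Here $\Xi\sim p$, and the padding $V_j$ is uniform on $2M_j$ bits. Let $\psi_{k+1}$ be constant and $\phi_{k+1}$ the identity. Put $\kappa_{k+1}=2$, and $\kappa_j=0$ for $j\le k$.

At each letter, $D_1$ and $D_2$ choose *levels* in $\{0,\dots,k+1\}$, independently of each other and of $X$. Each treatment reports its level and reveals part of the letter. For $j\ge1$ the rules are as follows.

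| $i$ | Probability of level $j$ | $D_i$ reveals | $Y_i$ equals |
|---|---|---|---|
| $1$ | $\theta\,2^{-M_j-\kappa_j}$ | $V_{>j},\ \psi_j(\Xi)$ | $V_j,\ \phi_j(\Xi)$ |
| $2$ | $\theta\,2^{-M_j}$ | $V_{>j}$ | $V_j$ |

Level $0$ takes the remaining probability $q_i\in(1/2,1)$. At that level, $D_i$ reveals the whole letter and $Y_i$ is constant.

One unit consists of $L=\lceil5/\gamma\rceil$ independent letters. Put $\rho=H(p)+M-2$, and compute an integer $b$ with
$$L(\rho+\gamma/3)\le b\le L(\rho+\gamma/3)+2.$$
In each unit, $D_0$ is uniform on $b$ bits and $Y_0$ is uniform on the range of $X$. They are independent of each other and of everything else. This defines a rational distribution $P$.

This $P$ is in the model of $\mathcal G_\star$. Identify the range of $X$ with a cyclic group and set $Y_0=X+U_0$, with $U_0$ uniform. Then $Y_1$ and $Y_2$ can recover $X$.

Now consider $n$ units, comprising $N=Ln$ letters. Fix $i\in\{1,2\}$. A value $d$ of $D_i$ has the same conditional probability $q(d)$ given every $x$ consistent with it, namely the product of its level probabilities. Let $y(x,d)$ be the prescribed value of $Y_i$. For a set $\mathcal S$ of values of $X$, put
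$$\ell(\mathcal S,d)=\big|\{y(x,d):x\in\mathcal S\text{ is consistent with }d\}\big|.$$

**Part (ii).** Take a model on $\mathcal G_\star'$ that reproduces $P^{\otimes n}$. The tuple
$$\omega=(U_0,U',\epsilon_W,\epsilon_{D_0},\epsilon_{Y_0})$$
is independent of $X$ and of all other hidden and noise variables. Fix a value of $\omega$ at which $Y_i=y(X,D_i)$ almost surely for $i=1,2$, and at which $Z=(W,D_0)$ has entropy at most $H(W)+nb$.

Now $Z$ is a function of $X$, and $Y_0$ is constant on each of its cells $\mathcal S$. On such a cell, $Y_i=r(D_i)$ for a random function $r$ determined by $(U_i,\epsilon_{Y_i})$. The law of $r$ does not depend on $x\in\mathcal S$. Moreover, fixing $\omega$ does not change the law of $D_i$ given $X$. Thus every consistent $x\in\mathcal S$ satisfies $q(d)\le\Pr(r(d)=y(x,d))$. Summing over distinct outcomes gives Pearl's inequality,
$$\ell(\mathcal S,d)\,q(d)\le1.\tag{7}$$

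Write $h(\cdot)=H(\cdot\mid Z)/N$, and abbreviate $\phi_j(\Xi)$ and $\psi_j(\Xi)$ to $\phi_j$ and $\psi_j$. Applying (7) to the values $d$ that have level $j$ at every letter yields
$$h(V_j,\phi_j\mid V_{>j},\psi_j)\le M_j+\kappa_j+\tau,\tag{8}$$
$$h(V_j\mid V_{>j})\le M_j+\tau.\tag{9}$$

Put $\beta=M+2+(k+1)\tau-h(X)$, and expand
$$h(X)=h(V_{k+1},\Xi)+\sum_{j\le k}h(V_j\mid V_{>j},\Xi).$$
Bound the first term by (8) and the others by (9). These upper bounds sum to $h(X)+\beta$, so each is attained to within $\beta$. For $j\le k$, (8) now gives
$$h(\phi_j\mid\psi_j,V_{>j})\le M_j+\tau-h(V_j\mid V_{>j},\Xi)\le\beta.$$

Let $V$ denote all the padding. Summing (9) gives $h(\Xi\mid V)\ge2-\beta$. The first task then gives $h(\psi_1\mid V)\ge2-2\beta$. Hence the conditional law of $\Xi$ given $(Z,V)$ has expected defect at most $(k+2)\beta$.

By hypothesis $\beta\ge2\gamma$, and so $h(X)\le M+2-\gamma$. Since $H(X)=N(H(p)+2M)$, we get $H(Z)\ge N(\rho+\gamma)$. Therefore
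$$H(W)\ge N(\rho+\gamma)-nb\ge n\big(\tfrac23L\gamma-2\big)\ge n.$$

**Part (i).** We partition the values of $X$ into cells, show that (7) holds with exponential slack, and then build an exact model.

*Step 1: partitioning the typical values of $\Xi$ into codes.* Codes are closed under products, subsets and coordinate permutations, and singletons are codes. There are only polynomially many types (empirical distributions) of each length. A high power of a perfect code therefore contains a code of a single type $p_0$ with at least $2-\varepsilon$ bits per letter. Choose $p$ in the net within $\varepsilon$ of $p_0$.

Taking powers and appending fixed letters gives, for each $N$, a code of size at least $2^{(2-\varepsilon-o(1))N}$ and of a single type $p_N\to p_0$. A union bound over random permutations shows that at most $2^{(H(p_0)-2+\varepsilon+o(1))N}$ permuted copies suffice to cover this type class.

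Call $\xi$ *typical* if its type is within $\varepsilon$ of $p$. For large $N$, changing at most $3\varepsilon N$ letters turns a typical $\xi$ into a string $\xi'$ of type $p_N$. Label $\xi$ by a copy containing $\xi'$, the changed positions, and the letters of both strings at those positions. Strings with the same label form a code, since they arise from a subset of a code by replacing fixed letters with fixed letters.

The changes have at most $2^{(h_2(3\varepsilon)+6\varepsilon\mu)N}$ descriptions, and $H(p_0)\le H(p)+h_2(\varepsilon)+\varepsilon\mu$. For large $N$ there are thus at most $2^{(H(p)-2+\gamma/3)N}$ labels.

*Step 2: binning the padding.* Assign the values of $V_j$ independently and uniformly to $2^{M_jN}$ bins. Fix a bin, a set of $s$ positions, and the letters at those positions. The number of matching strings in the bin is binomial with mean $2^{M_j(N-2s)}$. By the Chernoff bound, it exceeds
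$$6M_jN\cdot2^{M_j\max(N-2s,\,0)}\tag{10}$$
with probability at most $2^{-6M_jN}$. There are at most $2^{4M_jN}$ choices of bin, positions and letters, so some binning obeys the bound (10) for all of them.

A *typical cell* is the product of one code from Step 1 and one bin for each $V_j$. There are at most $2^{(\rho+\gamma/3)N}\le2^{nb}$ such cells. Every remaining value of $X$ forms a singleton cell.

*Step 3: mixtures of levels.* Fix a typical cell $\mathcal S$ and a value $d$ of $D_1$ with $N_j$ letters at level $j$. Let $m$ be the least level with $N_0+\dots+N_m>N/2$. Put $s=\sum_{j<m}N_j$ and $t=\sum_{j>m}N_j$.

The padding $V_j$ is revealed at every letter of level below $j$. Ignoring terms of order $\log N$, we can specify the outcome with the following numbers of bits.

* For $j>m$, more than half of $V_j$ is revealed, so by (10) it costs nothing.
* If $m\ge1$, then by (10) the string $V_m$ costs at most $M_m(N-2s)=M_m(N_m+t-s)$.
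* For $1\le j<m$, the requested letters of $V_j$ cost at most $2M_jN_j$.
* The letters of $\Xi$ at levels other than $m$ cost at most $(\mu-2)(s+t)$.
* If $m\ge1$, those letters and $d$ determine $\psi_m(\Xi)$. For $m\le k$ this determines $\phi_m(\Xi)$, while for $m=k+1$ there are at most $4^N$ possibilities. The remaining cost is at most $\kappa_mN\le\kappa_mN_m+2(s+t)$.

Since $M_0=\kappa_0=0$, in every case we obtain
$$\log\ell(\mathcal S,d)\le\sum_{j<m}(2M_j-M_m+\mu)N_j+(M_m+\kappa_m)N_m+\sum_{j>m}(M_m+\mu)N_j+O(\log N).$$
Because $M_j=j\mu$, the coefficient of each $N_j$ is at most $M_j+\kappa_j$. The same count applies to $D_2$, with the terms for $\Xi$ omitted. Hence, for every cell (including singletons) and every value $d$ of either treatment,
$$\ell(\mathcal S,d)\,q(d)\le\delta_N:=N^{O(1)}\max(\theta,q_1,q_2)^N.\tag{11}$$

*Step 4: an exact model within each cell.* Fix $i$ and $\mathcal S$. For each $d$ consistent with some element of $\mathcal S$, draw $r(d)$ independently and uniformly from the $\ell(\mathcal S,d)$ possible outcomes. Given $x\in\mathcal S$, call a consistent $d$ *available* if $r(d)=y(x,d)$.

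We want to select an available $d$ whose law, averaged over $r$, is $q$. By the weighted form of Hall's theorem [22], this is possible if every set $\mathcal B$ of consistent values satisfies
$$q(\mathcal B)\le\Pr(\mathcal B\text{ contains an available value}).$$
The value with level $0$ at every letter reveals $x$, so it is always available. This settles every $\mathcal B$ that contains it.

For any other $\mathcal B$, we have $q(\mathcal B)\le1-q_i^N$. By (11), the right side is at least $1-\exp(-q(\mathcal B)/\delta_N)$. For large $N$, the inequality $1-\exp(-u/\delta_N)\ge u$ holds at both ends of $[0,1-q_i^N]$, because $\delta_N$ is exponentially small. By concavity it holds throughout the interval, so the selection exists.

*Step 5: assembling the model.* For $i=1,2$, let $U_i$ contain one function $r$ for each cell. The node $D_i$ uses $X$, $U_i$ and its own noise to make the selection of Step 4. Let $U_0$ consist of two independent uniform pads.

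If $X$ lies in a typical cell, $D_0$ is the index of that cell plus the first pad, and $W$ is a fixed blank symbol. Otherwise $D_0$ is the first pad alone, and $W=X$. In either case $Y_0$ can identify the cell. It outputs a fixed representative of the cell plus the second pad. Each of $Y_1,Y_2$ removes this pad, identifies the cell, and outputs the corresponding $r(D_i)$.

The pads make $D_0$ and $Y_0$ uniform, independent of each other, and independent of the other observed variables. The treatments $D_1,D_2$ are independent given $X$ and have the prescribed laws, and $Y_i=y(X,D_i)$. The model therefore reproduces $P^{\otimes n}$ exactly.

Finally, $W$ takes $2^{O(N)}$ values and is blank except with exponentially small probability. Hence $H(W)\to0$. ∎
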